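# Sharp χ-Square and $L^p$ Mixing Times of Random Regular Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random regular digraphs are basic models in combinatorics and in the theory of finite automata. Chen proved polynomial bounds on the χ-square convergence time of random walks on several of them. We determine the worst-case convergence time, including its leading constant, for all seven directed models of that paper, every fixed degree $s\ge2$, and every $L^p$ distance with $1<p<\infty$. In each case the walk has cutoff at a time of order $\log n$. On out-regular graphs the χ-square cutoff occurs at $\log_s n$, and the $L^p$ cutoff time has a phase transition at an explicit $p>2$. On $s$-in $s$-out graphs the χ-square cutoff time is set by a Rényi entropy. On in-regular graphs the leading constant remains random in the limit.

## 1 Introduction

The time a random walk needs to forget its starting point governs the cost of sampling from a graph and of learning a graph from random paths. With the second application in mind, Chen [12] studied this time on a family of random regular graph models. The distance used there is the χ-square distance from the worst starting vertex. For fixed degree $s$, the main theorem of [12] bounds the time to reach distance $e^{-k}$ by $n^{O(1)}(\log n+k)$ on out-regular and regular digraphs. Its bounds for in-regular and $s$-in $s$-out graphs require $s$ to grow with $n$.

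We prove the sharp form of that theorem for all the directed models and every fixed $s\ge2$. Table 1 lists the results for the χ-square distance, and Theorem 1 extends them to all $L^p$ distances with $1<p<\infty$. Growing degrees are not treated here.

| Model | Notation | Bound in [12], fixed $s$ | χ-square mixing time |
|---|---|---|---|
| Out-regular | $\mathrm{RMG}^+(s)$, $\mathrm{RSG}^+(s)$ | polynomial | $\log_s n$ |
| Regular digraph | $\mathrm{RDG}(s)$ | polynomial | $\log_s n$ |
| $s$-in $s$-out | $\mathrm{RMG}^\pm(s)$, $\mathrm{RSG}^\pm(s)$ | none | $\log n\big/\big(-\log\int_0^1x^{s-1}e^{s(x-1)}dx\big)$ |
| In-regular | $\mathrm{RMG}^-(s)$, $\mathrm{RSG}^-(s)$ | none | $\theta_2\log n$, with $\theta_2$ random and explicit |

Table 1: The directed models. The last column is exact up to a factor $1+o(1)$.

Total variation mixing is decided by typical trajectories. The distances studied here are also sensitive to rare trajectories and rare vertices, and these account for the different constants in the four rows.

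### Related works

Angluin and Chen [2] proved polynomial convergence on $\mathrm{RMG}^+(s)$. Bordenave, Caputo and Salez established total variation cutoff for directed configuration models [5] and for digraphs with prescribed out-degrees [6]; see [8] for heavy-tailed in-degrees. Addario-Berry, Balle and Perarnau [1] found the extreme stationary probabilities of $\mathrm{RMG}^+(s)$, and [10, 11] did so for configuration models. With submultiplicativity, [1] and [6] give a χ-square mixing time $o(\log^2n)$ on $\mathrm{RSG}^+(s)$.

Coste [13] bounded the second eigenvalue of directed configuration models with bounded degrees, and Bordenave and Zhu [7] proved a matching lower bound under a degree condition. These results suggest the first three entries of Table 1, and the entry for $\mathrm{RDG}(s)$ is close to what the norm estimates in [13] give. However, an eigenvalue does not determine the mixing time of a non-reversible chain. We know of no earlier determination of an $L^p$ mixing time with $p>1$ for the other six models. Lubetzky and Peres [16] found the $L^p$ cutoff times of Ramanujan graphs. Their argument and Friedman's theorem [14] settle the χ-square question for undirected graphs of fixed degree, so we omit that model.

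Several of our tools are borrowed. Generating many walks together with the graph, comparing walk weights with $1/n$, and approximating the stationary law by a short walk from the uniform law all come from [5, 6]. Lemma 2 follows the use of this method in [11]. Thin in-neighborhoods are studied in [1], and Lemma 1 is a standard exclusion of tangles [14]. Resampling the boundary of a neighborhood appears in [3], and the tilting in Lemma 10 is classical for branching random walks [4].

## 2 Random walks on random regular digraphs

This section states the results and outlines the proofs. The complete proofs are in the appendices.

### 2.1 Preliminaries

In $\mathrm{RMG}^+(s)$ every vertex of $[n]$ picks $s$ out-neighbors independently and uniformly. In $\mathrm{RSG}^+(s)$ the picks are distinct and differ from the vertex itself. The in-regular models are the transposes of these. An $s$-in $s$-out graph is the sum of independent out-regular and in-regular graphs. The graph $\mathrm{RDG}(s)$ is uniform among digraphs without parallel edges whose in- and out-degrees all equal $s$.

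The walk runs on the largest strongly connected component $\tilde G$ and follows a uniformly chosen edge of $\tilde G$ out of its current vertex. Let $P$ be its transition matrix and $\phi$ its stationary distribution, and put
$$\Delta_p(t)=\max_{u}\Big(\sum_v\phi(v)\Big|\frac{P^t(u,v)}{\phi(v)}-1\Big|^p\Big)^{1/p}.$$
Thus $\Delta_2$ is the distance $\Delta_{\chi^2}$ of [12]. The function $\Delta_p(t)$ is nonincreasing in $t$ and nondecreasing in $p$.

Let $\lambda\in(0,1)$ solve $1-\lambda=e^{-s\lambda}$, and set
$$\nu=se^{-s\lambda},\qquad \eta=\frac{\log s}{\log(1/\nu)}.$$
Since $\lambda>0.79>2(\log s)/s$, we have $\nu<1/s$ and $0<\eta<1$.

Let $D$ have the limiting out-degree law of $\tilde G$:

- $D=s$ for the out-regular and regular models;
- $D=s+\mathrm{Poisson}(s)$ for the $s$-in $s$-out models;
- $D$ is $\mathrm{Poisson}(s\lambda)$ conditioned to be positive for the in-regular models.

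For $r,p>1$ define
$$\psi(r)=-\log\mathbf E D^{1-r},\qquad g(r)=\frac{\psi(r)}r,\qquad \kappa_p(r)=\min\{g(r),\,g(\min(p,r))\},$$
$$c_p=\inf_{r>1}\frac{1-1/p+1/r}{\kappa_p(r)}.$$
Finally, with $d_x$ the out-degree of $x$ in $\tilde G$, let
$$\beta=\min_{\mathcal C}\frac1{|\mathcal C|}\sum_{x\in\mathcal C}\log d_x,$$
where $\mathcal C$ ranges over the directed cycles of $\tilde G$.

### 2.2 The main theorem

**Theorem 1** *Fix $s\ge2$ and $1<p<\infty$, and define $\theta_p$ as follows.*

1. *For $\mathrm{RMG}^+(s)$ and $\mathrm{RSG}^+(s)$: $\theta_p=\max\{1,(1-1/p)(1+\eta)\}/\log s$. In particular $\theta_2=1/\log s$.*
2. *For $\mathrm{RDG}(s)$: $\theta_p=1/\log s$.*
3. *For $\mathrm{RMG}^\pm(s)$ and $\mathrm{RSG}^\pm(s)$: $\theta_p=\max\{c_p,(1-1/p)/\beta\}$. In particular $\theta_2=1/\psi(2)$ with probability $1-o(1)$.*
4. *For $\mathrm{RMG}^-(s)$ and $\mathrm{RSG}^-(s)$: $\theta_p=\max\{c_p,(1-1/p)/\beta\}$.*

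*For every $\varepsilon>0$ there are constants $c,C>0$ such that, for all large $n$, with probability at least $1-\varepsilon$,*
$$\Delta_p(t)\ge n^{c}\qquad\text{for all } t\le(\theta_p-\varepsilon)\log n,\tag{1}$$
$$\Delta_p(t)\le n^{-c}e^{-k}\qquad\text{for all } k\ge0 \text{ and } t\ge(\theta_p+\varepsilon)\log n+Ck.\tag{2}$$
*In cases 1–3 the probability is $1-o(1)$.*

In case 4 the randomness of $\theta_p$ persists in the limit.

**Theorem 2** *Let $\Pi_\ell$ be a product of $\ell$ independent copies of $D$. For $\mathrm{RMG}^-(s)$ and every $x>c_p$,*
$$\Pr[\theta_p\le x]\longrightarrow\exp\Big(-\sum_{\ell\ge1}\frac1\ell\,\mathbf E\big[\Pi_\ell;\ 1<\Pi_\ell<e^{\ell(1-1/p)/x}\big]\Big).$$
*This limit is less than $1$ for every $x$ and tends to $1$ as $x\to\infty$.*

So the χ-square mixing time of $\mathrm{RMG}^-(s)$ has order $\log n$ in probability, yet no fixed multiple of $\log n$ bounds it with probability $1-o(1)$.

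Two estimates underlie all cases. Up to a factor $n^{o(1)}$, the probability $P^t(u,v)$ is at most $1/n$ plus the probability of the single likeliest walk from $u$ to $v$ (Lemma 3). Also, the total variation distance is polynomially small soon after almost all trajectories have probability well below $1/n$ (Lemma 5). We use the first to bound $\Delta_{p'}$ by $n^{o(1)}$ for some $p'>p$, and then interpolate with the second.

### 2.3 Sharp convergence on $\mathrm{RMG}^+(s)$ and $\mathrm{RSG}^+(s)$

Here all walks of length $t$ are equally likely, and the difficulty is that $\phi(v)$ can be as small as $n^{-1-\eta}$. We show that $P^t(u,v)\le n^{o(1)}(s^{-t}+\phi(v))$, which reduces the problem to estimating $\sum_v\phi(v)^{1-p}$. Typical vertices dominate this sum when $p<1+1/\eta$. Above that value, which is about $2.30$ for $s=2$, the vertices of least stationary mass dominate. See Appendix B.

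### 2.4 Sharp convergence on the remaining models

In these models $\phi(v)=n^{-1+o(1)}$ for all $v$, but the out-degrees may vary. A walk can then be slow in two ways. It can start on a long path of unusually small degrees, which leads to the optimization defining $c_p$. It can also keep circling a short cycle of small degrees, which gives the term in $\beta$. Appendix C shows that the larger of the two delays is the mixing time. Appendix D adds the Poisson approximation for cycles that the in-regular models need.

## 3 Discussion

The learning algorithm of [2, 12] takes example paths long enough for the walk to be close to stationarity. For fixed degree, Theorem 1 lowers the length this step needs from polynomial to $(1+o(1))\log_sn+O(k)$ on out-regular and regular digraphs. It does not address that algorithm's separate rank assumption. The case $p=\infty$, the width of the cutoff window, and sharp constants for growing degree are left open.

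## Appendix A Estimates common to all models

### A.1 The port model

Each vertex $x\in[n]$ has $d_x\ge1$ *ports*, colored red or blue, and each port emits one edge.

- Either there are no red ports or every vertex has $s$ of them. Their heads are independent and uniform.
- Either there are no blue ports or there are $sn$ in total. In the latter case every vertex has $s$ *sockets*, and the blue ports are matched to the sockets by an independent uniform bijection.

Call the digraph $G$. We assume that
$$\max_xd_x\le\log n,\qquad\sum_xd_x^2=O(n),\qquad\text{the empirical law of }(d_x)\text{ tends to that of }D.\tag3$$
Then $m(r):=\frac1n\sum_xd_x^{1-r}\to e^{-\psi(r)}$ for $r>1$. Random degrees satisfying (3) in probability are handled by conditioning on them.

In the appendices $P$ is the walk on all of $G$, and $\phi_j(v)=\frac1n\sum_xP^j(x,v)$. Norms $\|\cdot\|_p$ refer to counting measure. We write whp for "with probability $1-o(1)$", and $\tilde O$ hides powers of $\log n$. Let $T=\lceil C_0\log n\rceil$, where the constant $C_0$ is as large as needed. A bound containing $n^{o(1)}$ holds whp with any fixed positive exponent in place of $o(1)$, simultaneously for all vertices and all times up to $T$.

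An *arc* is a pair (port, vertex). It is *present* if the vertex is the head of the port. Walks are sequences of consecutive arcs, all present unless the walk is called *potential*. A *path* is a walk with distinct vertices. A walk $\gamma$ through $x_0,\dots,x_j$ has length $|\gamma|=j$ and *weight* $w(\gamma)=\prod_{i<j}d_{x_i}^{-1}$.

The following facts are immediate from the construction.

**Fact 1** *Any $j\le n^{1/3}$ distinct arcs are all present with probability at most $(1+O(j^2/n))n^{-j}$. The probability is at least $n^{-j}$ if their ports are distinct and their heads are distinct.*

**Fact 2** *Given the heads of at most $n/2$ ports, any other port has a prescribed head with probability at most $2/n$.*

We often generate several independent random walks one after another, revealing the head of a port when it is first used. A port not yet revealed is *fresh*.

### A.2 Transition probabilities

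Call a set of arcs *sparse* if no set of at most $\alpha\log n$ vertices spans more arcs than it has vertices.

**Lemma 1** *For a small constant $\alpha>0$, whp $G$ is sparse. In any sparse set of arcs, a set of $\tilde O(1)$ vertices contains $\tilde O(1)$ walks of length at most $T$.*

**Proof** Ignoring directions, a violating set contains a path on $j\le\alpha\log n$ vertices and two further arcs between those vertices. The expected number of such configurations is at most
$$\sum_{j\le\alpha\log n}2^j\Big(\sum_xd_x^2\Big)^j(j^2\log n)^2\cdot2n^{-j-1},$$
which is $o(1)$ for small $\alpha$.

A connected digraph with at most one undirected cycle has at most two walks with given length and endpoints. Indeed, if the cycle is directed, the length fixes the number of turns, and otherwise every walk is a path. Applying this to the union of three walks shows that a sparse set has at most two walks with given endpoints and given length at most $\frac\alpha4\log n$. Now cut a walk of length at most $T$ into $O(1)$ such pieces. It is determined by its length, the endpoints of the pieces, and one binary choice per piece. ■

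**Lemma 2** *Whp $\phi_j(v)\le(\log^4n)/n$ for all $v$ and $j\le T$. In particular, all in-degrees are at most $\log^5n$.*

**Proof** Generate $K=\lceil\log n\rceil$ walks of length $j$ from independent uniform vertices. Before a given walk, let $U$ consist of $v$ and all vertices visited so far. To end at $v$, the walk must start in $U$ or enter $U$ through a fresh port. By Fact 2 this has conditional probability $O(\log^3n)/n$. Hence $\mathbf E(n\phi_j(v))^K\le O(\log^3n)^K$. Markov's inequality gives failure probability $n^{-\omega(1)}$ for each $v$ and $j$. The in-degree bound is the case $j=1$. ■

Let $P^j_\tau(u,v)$ be the total weight of those walks of length $j$ from $u$ to $v$ whose weight is at most $\tau$.

**Lemma 3** *Whp $P^j_\tau(u,v)\le n^{o(1)}(\tau+1/n)$ for all $u,v$, all $j\le T$ and all $\tau\ge0$.*

**Proof** Fix $0<\delta<1$ and $K=\lceil4/\delta\rceil$. Call a walk *heavy* if its weight is at least $n^{-1+\delta}$. Call a $K$-tuple of walks *growing* if each member has an arc lying in none of its predecessors.

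Generate $K$ walks of length $j$ from $u$. Suppose one of them uses a fresh port and ends at $v$. The head of its last fresh port is then $v$ or a previously visited vertex. This has conditional probability $\tilde O(1/n)$. So the walks form a growing tuple ending at $v$ with probability $\tilde O(n^{-K})$.

Given $G$, each tuple of heavy walks is sampled with probability at least $n^{-K(1-\delta)}$. The expected number of growing tuples of heavy walks from $u$ to $v$ is therefore $\tilde O(n^{-4})$, and whp there are none for any $u,v,j$. Choosing greedily, fewer than $K$ heavy walks then cover all heavy walks of length $j$ from $u$ to $v$. By Lemma 1 there are $\tilde O(1)$ such walks, and they contribute $\tilde O(\tau)$.

Cut every other walk after its longest heavy prefix, which has weight below $n^{-1+\delta}\log n$. By Lemma 2 these walks contribute at most
$$\sum_{i<j}\sum_x\tilde O(n^{-1+\delta})P^{j-i}(x,v)=\tilde O(n^{-1+\delta}).\qquad■$$

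### A.3 Total variation at a polynomial rate

Fix $0<\delta<1/10$ and let $h=\lceil\delta\log n\rceil$. The exponents $c>0$ in this subsection depend on $\delta$ and $D$ but not on $C_0$.

**Lemma 4** *Whp $\|\phi_j-\phi_h\|_1\le n^{-c}$ for $h\le j\le T+h$.*

**Proof** For $i\le j\le h+1$, let $I(i,j)=\mathbf E\sum_v\phi_i(v)\phi_j(v)$. This is the probability that two walks from uniform vertices, of lengths $i$ and $j$, end at the same vertex.

A *coincidence* occurs when the second start or a freshly revealed head is an already visited vertex. Two coincidences have probability $\tilde O(n^{-2})$. If the walks end together with only one coincidence, their union is a tree. They are then paths that share their last $\ell\le i$ arcs and are otherwise disjoint.

Sum over the vertices and ports of such a tree, writing $m=m(2)$. The starting probabilities and the final vertex together give $1/n$. Each unshared arc gives a factor $1$, and each shared arc gives $m$. If $\ell<i$, two arcs enter one vertex, which costs a factor $1-1/s$ when both are blue. Averaged over colors, this is a factor $a\le1$ independent of $i,j,\ell$. Requiring distinct vertices and sampling sockets without replacement cause a relative error $\tilde O(1/n)$. Thus
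$$nI(i,j)=m^i+a\sum_{\ell<i}m^\ell+\tilde O(1/n).$$
It follows that
$$\mathbf E\|\phi_{h+1}-\phi_h\|_1^2\le n\,\mathbf E\|\phi_{h+1}-\phi_h\|_2^2=m^{h+1}+(a-1)m^h+\tilde O(1/n).$$
This is polynomially small, since $m\to\mathbf E[1/D]<1$. Apply Markov's inequality and note that $\|\phi_{j+1}-\phi_j\|_1$ is nonincreasing in $j$. ■

Let $q_t(u)$ be the total weight of the walks of length $t$ from $u$ whose weight exceeds $n^{-1-\delta}$.

**Lemma 5** *Whp $\frac12\|P^{t+h}(u,\cdot)-\phi_h\|_1\le q_t(u)+n^{-c}$ for all $u$ and $t\le T$.*

**Proof** Fix $u$ and $t$. Call a walk of length $t$ from $u$ *light* if its weight is at most $n^{-1-\delta}$.

*Stage 1: exploration.* In order of increasing length, reveal the head (and socket) of the last port of every walk from $u$ with length at most $T$ and weight at least $n^{-\delta}$. This reveals at most $Tn^\delta$ ports. Let $B$ consist of $u$ and the heads found, and let $F$ be the set of unrevealed ports of $B$. Both sets have size $\tilde O(n^\delta)$.

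The probability that two revealed heads land on vertices found earlier is $\tilde O(n^{4\delta-2})=o(1/n)$. So whp, for every $u$, the revealed graph has at most one undirected cycle. Condition on such an outcome.

An *exit* is a walk from $u$ of length at most $t$ whose last port is in $F$ and whose other arcs are revealed. Its length and weight are already known, and its weight is below $n^{-\delta}$. By the observation in Lemma 1, each $e\in F$ ends at most $2T$ exits. Also, at most $2|B|$ light walks do not begin with an exit, and their total weight is $\tilde O(1/n)$.

*Stage 2: resampling.* Build a graph $G'$ as follows. Give each red $e\in F$ a new independent uniform head. For the blue $e\in F$, choose distinct uniform sockets among those matched neither to revealed ports nor to $F$. Exchange the socket of each such $e$ with its chosen socket.

Let $X_e$ and $X'_e$ be the heads of $e\in F$ in $G$ and $G'$. Independent uniform sockets meet the above constraints with probability $1-\tilde O(n^{2\delta-1})$. Hence, given $G$, the law of $(X'_e)$ is at most twice the law of independent uniform vertices. The operation is a measure-preserving involution on pairs (graph, choices). So the same holds for $(X_e)$ given $G'$.

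The graphs differ in at most $2|F|$ ports. Using primes for quantities in $G'$, Lemma 2 applied to $G$ gives
$$\|\phi'_j-\phi_j\|_1=\tilde O(n^{\delta-1})\qquad(j\le T).\tag4$$

*Stage 3: returns.* Call a walk of length $t$ from $u$ *spoiled* if it visits $B'=B\cup\{X'_e:e\in F\}$ at or after the end of its exit. Every altered port lies at $B$ or has its $G$-head in $B'$. So after its exit, an unspoiled walk uses only arcs common to $G$ and $G'$.

Let $\rho$ be the total weight of spoiled walks. At the cost of a factor $2$, take $(X'_e)$ independent of $G$, fix it, and generate $K=\lceil8/\delta\rceil$ walks from $u$. A given walk exits through a previously used port with conditional probability $\tilde O(n^{-\delta})$. Otherwise it moves through fresh ports until it reaches $B'$ or a visited vertex, which happens by time $T$ with probability $\tilde O(n^{\delta-1})$. Thus $\mathbf E\rho^K=\tilde O(n^{-K\delta})$, and $\rho\le n^{-\delta/2}$ except with probability $\tilde O(n^{-4})$.

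*Stage 4: concentration.* Fix $v$. Write $\sum_{\gamma:e}$ for a sum over the exits ending with $e$. By Lemma 3, the light walks to $v$ that exit through $e$ have total weight at most
$$\sum_{\gamma:e}w(\gamma)\,n^{o(1)}\Big(\frac{n^{-1-\delta}}{w(\gamma)}+\frac1n\Big)\le\omega:=n^{-1-\delta/2}.$$
So the unspoiled light walks to $v$ that have an exit weigh at most
$$\Xi=\sum_{e\in F}\min\Big\{\omega,\ \sum_{\gamma:e}w(\gamma)P'^{\,t-|\gamma|}(X_e,v)\Big\}.$$

Put $\bar\phi=\sum_\gamma w(\gamma)\phi_{t-|\gamma|}$, summed over all exits, and define $\bar\phi'$ likewise. Condition on $G'$ and, at the cost of a factor $2$, take the $X_e$ independent and uniform. Then $\Xi$ is a sum of independent variables in $[0,\omega]$, and $\mathbf E\,\Xi\le\bar\phi'(v)$. For $z=n^{-\delta/6}$ we have $\mathbf Ee^{z\Xi/\omega}\le\exp(z(1+z)\bar\phi'(v)/\omega)$. Therefore
$$\Pr\big[\Xi>(1+z)\bar\phi'(v)+z/n\big]\le2\exp(-n^{\delta/6}).$$

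The failure probabilities in Stages 3 and 4 allow a union bound over $u,v,t$. Summing over $v$ and using (4) gives
$$\sum_v\big(P^t(u,v)-\bar\phi(v)\big)^+\le q_t(u)+O(n^{-\delta/6}).$$
Applying $P^h$ to both measures does not increase the left side. The exits have total weight at most $1$, so Lemma 4 gives $\sum_v(\bar\phi P^h(v)-\phi_h(v))^+\le n^{-c}$. Adding the two bounds and decreasing $c$ proves the lemma. ■

Suppose that $\max_uq_t(u)\le n^{-\Omega(1)}$ for some $t=O(\log n)$. Averaging Lemma 5 over $u$ shows that every stationary law is within $n^{-\Omega(1)}$ of $\phi_h$. Hence there is only one closed class, the stationary law $\phi$ is unique, and
$$\max_u\|P^{t+h}(u,\cdot)-\phi\|_1\le n^{-\Omega(1)}.\tag5$$
This distance is submultiplicative in time. So for large $C_0$, (5) implies the event
$$\mathcal M=\big\{\phi\text{ is unique and }\max_u\|P^T(u,\cdot)-\phi\|_1\le1/n\big\}.$$
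On $\mathcal M$, Lemma 2 gives
$$\phi(y),\ P^T(x,y)\le2(\log^4n)/n\qquad\text{for all }x,y.\tag6$$

### A.4 The stationary distribution

Let $S_j(v)$ be the set of vertices whose distance to $v$ is exactly $j$. Put $L=\lceil\log^7n\rceil$ and $k_v=\inf\{j:|S_j(v)|\ge L\}$.

**Lemma 6** *Whp, if $\mathcal M$ holds, every $v$ with $k_v\le T$ satisfies $\phi(v)\ge n^{-1-o(1)}(\max_xd_x)^{-k_v}$.*

**Proof** Explore backwards from $v$, revealing all arcs that enter $B=\bigcup_{j<k_v}S_j(v)$. By Lemma 2 we need only consider outcomes with $\tilde O(1)$ revealed arcs. Fix $S\subseteq S_{k_v}(v)$ of size $L$. We define a graph $G'$ and port sets $Y,Y'$ in one of two ways.

- *There are red ports.* Let $Y$ be the set of red ports with head in $S$, and let $Y'=\emptyset$. Obtain $G'$ by giving each port of $Y$ a new uniform head outside $B\cup S$. Given $G'$, the unrevealed red ports lie in $Y$ independently, each with probability at least $L/n$.
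- *All ports are blue.* Fix one socket at each vertex of $S$, and let $Y$ be the ports matched to them. Exchange their sockets with those of $L$ distinct uniform unrevealed ports outside $Y$, which form $Y'$. Then $G'$ determines $Y'$. Given $G'$, the set $Y$ is a uniform $L$-set of unrevealed ports outside $Y'$.

Let $Q$ be the kernel of the walk on $G'$ killed when it uses $Y'$. Put $A_x=\{y:Q^T(x,y)\ge1/(4n)\}$, a set determined by $G'$. In both cases, if $|A_x|\ge n/\log^5n$, then $A_x$ has a port in $Y$ except with probability $e^{-\Omega(\log^2n)}$. Whp this implication holds for all $v$ and $x$.

Assume $\mathcal M$. By (6), the stationary walk on $G$ uses $Y\cup Y'$ within $T$ steps with probability $\tilde O(1/n)$. So $\phi$ gives mass at least $1/2$ to those $x$ from which the walk avoids these ports for $T$ steps with probability at least $1/2$. For such $x$, the avoiding walks put mass at most $1/4$ outside $A_x$. Then (6) gives $|A_x|\ge n/(8\log^4n)$, so $A_x$ has a port in $Y$.

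The walks on $G$ and $G'$ agree until they use $Y\cup Y'$. Hence the walk on $G$ from such an $x$ uses $Y$, and so enters $S$, within $T+1$ steps with probability at least $1/(4n\log n)$. By stationarity,
$$(T+1)\phi(S)\ge\frac1{8n\log n}.$$
Some $y\in S$ therefore has $\phi(y)\ge n^{-1-o(1)}$. Follow a path of length $k_v$ from $y$ to $v$. ■

### A.5 Passing to $L^p$

For lower bounds we use the following consequence of (6):
$$\Delta_p(t)+1\ge n^{1-1/p-o(1)}\max_{u:\,\phi(u)>0}\|P^t(u,\cdot)\|_p.\tag7$$

**Lemma 7** *Let $t_*\le(\theta_p+\varepsilon)\log n=O(\log n)$. If $\Delta_1(t_*)\le n^{-\Omega(1)}$ and $\Delta_{p'}(t_*)\le n^{o(1)}$ for a fixed $p'>p$, then (2) holds.*

**Proof** Hölder's inequality gives $\Delta_p(t_*)\le n^{-2c}$ for some $c>0$. The identity
$$P^{t+t'}(u,\cdot)-\phi=\sum_x\big(P^t(u,x)-\phi(x)\big)\big(P^{t'}(x,\cdot)-\phi\big)$$
gives $\Delta_p(t+t')\le\Delta_1(t)\Delta_p(t')$. Hence $\Delta_p(jt_*)\le n^{-2cj}$. Take $j=1+\lfloor k/(c\log n)\rfloor$. ■

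For fixed $s$, each RSG model is the corresponding RMG model conditioned on an event of probability bounded away from zero. So its case of Theorem 1 follows from the RMG case, applied with a smaller $\varepsilon$ if necessary.

## Appendix B Proof of Theorem 1 for random out-regular graphs

The graph $\mathrm{RMG}^+(s)$ is the port model with only red ports. We use two published results about it.

- Whp $\tilde G$ has $(\lambda+o(1))n$ vertices and no edge leaves it (Grusho [15]).
- The minimum of $\phi$ on $\tilde G$ is $n^{-1-\eta+o(1)}$ in probability ([1, Theorem 1.2]).

**Lemma 8** *Let $N_j$ count the vertices $v$ with $0<|S_i(v)|<L$ for all $i\le j$. Whp $N_j\le n^{1+o(1)}\nu^j$ for all $j\le T$.*

**Proof** Condition on the backward exploration from $v$ up to level $i$. Suppose all levels so far are smaller than $L$ and $|S_i(v)|=z\ge1$. Then $|S_{i+1}(v)|$ is binomial with $n-\tilde O(1)$ trials and success probability $(1+\tilde O(1/n))sz/n$. It is within total variation distance $\tilde O(1/n)$ of $Z\sim\mathrm{Poisson}(sz)$.

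A direct calculation gives $\mathbf E[Z(1-\lambda)^Z]=\nu z(1-\lambda)^z$. Choose $a$ with $s^{-a}<\nu$. As $z\to\infty$ we have $\mathbf E[Z^{-a};Z>0]\sim(sz)^{-a}$, so this expectation is at most $\nu z^{-a}$ for all but finitely many $z$. Set
$$f(0)=0,\qquad f(z)=Az(1-\lambda)^z+z^{-a}\quad(z\ge1).$$
Given $\xi>0$, a large constant $A$ ensures $\mathbf Ef(Z)\le(\nu+\xi)f(z)$ for every $z\ge1$.

Since $f$ is bounded and $f(z)\ge L^{-a}$ for $1\le z<L$, the same inequality holds for $|S_{i+1}(v)|$ with $\nu+2\xi$. Iterating gives $\mathbf EN_j\le nL^af(1)(\nu+2\xi)^j$. As $\xi$ is arbitrary and $j=O(\log n)$, Markov's inequality finishes the proof. ■

**Upper bound.** Let $t=\lceil(\theta_p+\varepsilon/2)\log n\rceil$ and $\delta=\min(\varepsilon/3,1/11)$. Then $s^{-t}\le n^{-1-\delta}$, so $q_t\equiv0$. Hence (5) and $\mathcal M$ hold whp, and the support of $\phi$ is $\tilde G$.

For large $C_0$, Lemma 8 gives $N_T=0$. Each $v\in\tilde G$ is reachable from more than $n/2$ vertices, so $k_v\le T$. At most $N_{j-1}$ vertices have $k_v=j$, which also shows that $k_v\le(\eta+o(1))\log_sn$. By Lemma 6, for any fixed $p'>1$,
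$$\sum_{v\in\tilde G}\phi(v)^{1-p'}\le n^{p'+o(1)}\sum_{j\le(\eta+o(1))\log_sn}(\nu s^{p'-1})^j\le n^{o(1)}\max\{n^{p'},n^{(p'-1)(1+\eta)}\}.\tag8$$

Let $v\in\tilde G$ and $j=\min(k_v,t)$. The walks of length $j$ ending at $v$ stay in a set of $\tilde O(1)$ vertices, so by Lemma 1 there are $\tilde O(1)$ of them. Lemmas 3 and 6 give
$$P^t(u,v)\le\tilde O(s^{-j})\max_yP^{t-j}(u,y)\le n^{o(1)}\big(s^{-t}+s^{-j}/n\big)\le n^{o(1)}\big(s^{-t}+\phi(v)\big).$$
Together with (8), this yields
$$\Delta_{p'}(t)\le n^{o(1)}\big(1+s^{-t}n^{\theta_{p'}\log s}\big).$$
Choose $p'>p$ with $\theta_{p'}\le\theta_p+\varepsilon/2$. Lemma 7 with $t_*=t+h$ proves (2).

**Lower bound.** For every $t$ we have $\|P^t(u,\cdot)\|_p\ge s^{-t(1-1/p)}$. By (7),
$$\Delta_p(t)+1\ge n^{-o(1)}(ns^{-t})^{1-1/p}.$$
Next let $v$ minimize $\phi$ on $\tilde G$. Some $u\in\tilde G$ has a walk of length $t$ to $v$, so
$$\Delta_p(t)+1\ge s^{-t}\phi(v)^{-(1-1/p)}=s^{-t}n^{(1-1/p)(1+\eta)+o(1)}.$$
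These two bounds give (1). ■

## Appendix C Proof of Theorem 1 for random regular digraphs and random $s$-in $s$-out graphs

In this appendix $G$ is any port model with blue ports. Define $\beta$ using all cycles of $G$, and let $\theta_p=\max\{c_p,(1-1/p)/\beta\}$.

**Theorem 3** *Fix $b,\varepsilon>0$. There are $c,C>0$ such that whp the following holds: if $\beta\ge b$, then $G$ is strongly connected and satisfies (1) and (2).*

### C.1 Upper bound

Let $W_t(u,v)$ be the largest weight of a walk of length $t$ from $u$ to $v$, or $0$ if there is none. Lemma 3 gives
$$P^t(u,v)\le n^{o(1)}\big(W_t(u,v)+1/n\big).\tag9$$

**Lemma 9** *Fix $p,r>1$ and $0<\kappa<\kappa_p(r)$. Whp, for all $u$ and $t\le T$,*
$$\|W_t(u,\cdot)\|_p\le n^{o(1)}\big(n^{1/r}e^{-\kappa t}+e^{-\beta t}\big).$$

**Proof** All paths and cycles in this proof have length at most $T$. Put $\hat w(\gamma)=w(\gamma)e^{\kappa|\gamma|}$ and $q=\min(p,r)$. There is a constant $z<1$ such that, for large $n$, both $m(r)e^{r\kappa}$ and $m(q)e^{q\kappa}$ are at most $z$.

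*Stage 1: paths.* By Fact 1, the sum of $\hat w(\sigma)^r$ over all paths has expectation at most $2n\sum_jz^j$. So whp
$$\sum_\sigma\hat w(\sigma)^r\le R^r,\qquad R=(n\log n)^{1/r}.\tag{10}$$
We claim that whp, for all $u$,
$$\sum_{\text{paths }\sigma\text{ from }u}\hat w(\sigma)^p\le n^{o(1)}R^p.\tag{11}$$
For $r\le p$ this follows from (10), so let $r>p$.

Call a potential path *admissible* if each of its subpaths has $\hat w\le R$. On (10) all present paths are admissible. Let $H$ be a sparse set of $O(\log n)$ arcs. We show that
$$\sum_\sigma\hat w(\sigma)^pn^{-|\sigma\setminus H|}=\tilde O(R^p),\tag{12}$$
where $\sigma$ ranges over the admissible potential paths from $u$.

Split $\sigma$ into maximal runs of arcs inside and outside $H$. There is an initial inside run, possibly empty, and some number $i\ge0$ of later inside runs. By Lemma 1, each inside run has $\tilde O(1)$ choices, and it contributes at most $R^p$. Once these runs are chosen, an outside run between two of them has both endpoints fixed. Its total contribution is at most
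$$\sum_{\ell\ge1}e^{p\kappa}z^{\ell-1}/n=O(1/n).$$
A final outside run has a free endpoint and contributes $O(1)$. So the left side of (12) is at most $\tilde O(R^p)\sum_i\tilde O(R^p/n)^i$. Since $r>p$, the ratio is polynomially small, and (12) follows.

Let $Z_u$ be the sum in (11) restricted to admissible paths. For fixed $K$, expand $Z_u^K$ and use Fact 1. Apply (12) to each of the $K$ paths in turn, with $H$ the union of its predecessors. This gives
$$\mathbf E[Z_u^K;\ G\text{ sparse}]=\tilde O(R^{pK}).$$
Markov's inequality with large $K$ proves (11).

*Stage 2: cycles.* Call a cycle $\mathcal C$ *slow* if $\hat w(\mathcal C)>1$. We have $\mathbf E\sum_{|\mathcal C|=\ell}\hat w(\mathcal C)^q\le2z^\ell$. So whp every slow cycle has length at most $\ell_0=\log\log n$.

Call a path *attached* to $\mathcal C$ if it starts or ends on $\mathcal C$ and otherwise avoids it. Summing over cycles and attached paths,
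$$\mathbf E\sum_{\mathcal C,\sigma}\hat w(\mathcal C)^q\hat w(\sigma)^q=O\Big(\sum_\ell\ell z^\ell\sum_jz^j\Big)=O(1).$$
Hence whp
$$\sum_{\sigma\text{ attached to a slow cycle}}\hat w(\sigma)^q\le\log n.\tag{13}$$

*Stage 3: walks.* Let $\gamma$ be a walk of length $t$ from $u$ to $v$. If it meets no slow cycle, erasing its cycles does not decrease $\hat w$. Then $w(\gamma)\le e^{-\kappa t}\hat w(\sigma)$ for a path $\sigma$ from $u$ to $v$.

Suppose instead that $\gamma$ meets a slow cycle $\mathcal C$, so that $\beta<\kappa$. Cut $\gamma$ at its first and last visits to $\mathcal C$ into $\gamma_1,\gamma_2,\gamma_3$. The middle piece can be closed up with at most $\ell_0$ arcs, and a closed walk decomposes into cycles. Thus $w(\gamma_2)\le(\log n)^{\ell_0}e^{-\beta|\gamma_2|}$.

For $i=1,3$, erasing cycles from $\gamma_i$ leaves a path $\sigma_i$ attached to $\mathcal C$, and
$$w(\gamma_i)e^{\beta|\gamma_i|}\le w(\sigma_i)e^{\beta|\sigma_i|}\le\hat w(\sigma_i).$$
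Bounding $\hat w(\sigma_1)$ by (13) gives $w(\gamma)\le n^{o(1)}e^{-\beta t}\hat w(\sigma_3)$, where $\sigma_3$ ends at $v$.

Now take the $\ell^p$ norm over $v$. Use (11) for the first kind of walk, and use (13) with $q\le p$ for the second. ■

Assume $\beta\ge b$. By the definition of $c_p$ and continuity, we can choose $r$, $p'>p$ and $\kappa<\kappa_{p'}(r)$ with
$$\frac{1-1/p'+1/r}{\kappa}\le c_p+\frac\varepsilon4,\qquad\frac{1/p-1/p'}{b}\le\frac\varepsilon4.$$
Let $t=\lceil(\theta_p+\varepsilon/2)\log n\rceil$ and $\zeta=\varepsilon\min(\kappa,b)/5$. Lemma 9 gives
$$\max_u\|W_t(u,\cdot)\|_{p'}\le n^{-(1-1/p')-\zeta}.\tag{14}$$
Take $\delta<\min(\zeta,\varepsilon/3,1/10)$. Summing (9) over those $v$ with $W_t(u,v)>n^{-1-\delta}$ gives
$$q_t(u)\le n^{\delta+o(1)}\,n^{(1+\delta)(p'-1)}\,\|W_t(u,\cdot)\|_{p'}^{p'}\le n^{p'(\delta-\zeta)+o(1)}.$$
So (5) and $\mathcal M$ hold.

Every vertex has at least two incoming arcs. By sparseness, a backward search to depth $j=O(\log\log n)$ meets at most one non-tree arc, so $|S_j(v)|\ge2^{j-1}$. Thus $k_v=O(\log\log n)$, and Lemma 6 gives $\phi(v)\ge n^{-1-o(1)}$ for all $v$. In particular $G$ is strongly connected.

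Finally, (9) and (14) give
$$\Delta_{p'}(t)\le1+n^{1-1/p'+o(1)}\max_u\|P^t(u,\cdot)\|_{p'}\le n^{o(1)}.$$
Lemma 7 with $t_*=t+h$ proves (2).

### C.2 Lower bound

Let $\Gamma(r)=r\psi'(r)-\psi(r)=r^2g'(r)$. Since $\psi$ is concave, $\Gamma$ is nonincreasing. Also $\Gamma(1+)=\mathbf E\log D>0$.

**Lemma 10** *Let $r>1$ and $a_1,a_2\ge0$ satisfy $1+a_1\Gamma(r)>0$ and $a_2\Gamma(p)\ge0$. Put $t_i=\lfloor a_i\log n\rfloor$ and $t=t_1+t_2$. Whp*
$$\max_u\|P^t(u,\cdot)\|_p\ge n^{-a_1\psi'(r)-a_2g(p)-o(1)}.$$

**Proof** Let $r_i=r$ for $0\le i<t_1$ and $r_i=p$ for $t_1\le i<t$. Define a law $\mu$ on potential walks by independent choices. For $i<t$, pick the vertex $x_i=x$ with probability $d_x^{1-r_i}/(nm(r_i))$, together with a uniform port of it. Pick $x_t$ uniformly.

Call a potential walk *typical* if it is a path and, for every interval $I$ of indices,
$$\Big|\sum_{i\in I}\big(\log d_{x_i}-\psi'(r_i)\big)\Big|\le\xi_n\log n.$$
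The summands have mean $o(1)$ and bounded variance. By Kolmogorov's inequality, $\mu(\text{typical})\to1$ if $\xi_n\to0$ slowly enough. For a typical path and some constant $\zeta>0$, the hypotheses give
$$\prod_{i\in I}\frac{d_{x_i}^{-r_i}}{m(r_i)}=n^{o(1)}\exp\Big(-\sum_{i\in I}\Gamma(r_i)\Big)\le n^{1-\zeta}.\tag{15}$$

Let $X=\sum n^t\mu(\gamma)$, summed over the present typical paths. By Fact 1,
$$\mathbf EX\ge1-o(1),\qquad\mathbf EX^2\le(1+o(1))\sum_{\gamma,\gamma'\text{ typical}}\mu(\gamma)\mu(\gamma')\,n^{|\gamma\cap\gamma'|},$$
where $|\gamma\cap\gamma'|$ counts common arcs.

Fix $\gamma$. The common arcs form maximal runs in $\gamma'$, each a subpath of $\gamma$. There are at most $t^3$ choices for a run and its position. By (15), prescribing the $\ell$ ports and the final vertex of a run has $\mu$-probability $O(n^{-\ell-\zeta})$. Different runs involve independent coordinates of $\mu$. Hence
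$$\mathbf EX^2\le(1+o(1))\sum_{i\ge0}O(t^3n^{-\zeta})^i=1+o(1),$$
and $X\to1$ in probability. By (15), whp $G$ therefore contains $n^{1+o(1)}e^{t_1\Gamma(r)+t_2\Gamma(p)}$ typical paths.

Again by (15), typical potential paths have at most $n^{t_1+1+o(1)}e^{t_1\Gamma(r)}$ distinct prefixes of length $t_1$. By Fact 1 and Markov's inequality, whp at most $n^{1+o(1)}e^{t_1\Gamma(r)}$ of them are present. So at least $n^{-o(1)}e^{t_2\Gamma(p)}$ present typical paths share a prefix, and hence a starting vertex $u$. Each has weight $n^{o(1)}e^{-t_1\psi'(r)-t_2\psi'(p)}$. The inequality $\|P^t(u,\cdot)\|_p^p\ge\sum_\gamma w(\gamma)^p$ finishes the proof. ■

Fix $0<a<c_p$ and put $A=(a/c_p)(1-1/p)$, so that $A<1-1/p$. By the definition of $c_p$,
$$a\kappa_p(r)-1/r\le A\qquad\text{for all }r>1.\tag{16}$$
We choose parameters in Lemma 10, with $a_1+a_2=a$, that make $J=a_1\psi'(r)+a_2g(p)$ smaller than $1-1/p$. Note that $\psi'(r)=g(r)+\Gamma(r)/r$.

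*Case 1: $g(r)\ge g(p)$ for all $r\ge p$.* Then $\Gamma(p)\ge0$, and we take $a_1=0$. Letting $r\to\infty$ in (16) gives $J=ag(p)\le A$.

If Case 1 fails, define $r_0$ as follows. If $\Gamma(p)>0$, let $r_0>p$ solve $g(r_0)=g(p)$. If $\Gamma(p)\le0$, let $r_0\in(1,p]$ be a zero of $\Gamma$. Either way $\kappa_p=g$ on $[r_0,\infty)$.

*Case 2: $1+a\Gamma(r_0)\le0$.* Then $\Gamma(r_0)<0$, so $\Gamma(p)>0$ and $g(r_0)=g(p)$. Take $r=r_0$, and let $a_1$ increase to $-1/\Gamma(r_0)\le a$. Then $J\to ag(r_0)-1/r_0\le A$.

*Case 3: $1+a\Gamma(r_0)>0$.* Take $a_2=0$, and let $r\ge r_0$ increase to $\sup\{r:1+a\Gamma(r)>0\}$. By (16),
$$J=ag(r)-\frac1r+\frac{1+a\Gamma(r)}r\le A+\frac{1+a\Gamma(r)}r.$$
The last term tends to $0$, whether the supremum is finite or infinite.

In every case, Lemma 10 and (7) give $\Delta_p(t)\ge n^{\Omega(1)}$ for $t\le a\log n-2$. Since $a<c_p$ was arbitrary, this covers $t\le(c_p-\varepsilon)\log n$.

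Now take a cycle attaining $\beta$. Averaged over its starting points, the logarithm of the weight of $t$ steps around it is $-\beta t$. So $P^t(u,v)\ge e^{-\beta t}$ for some $u,v$. By (7), $\Delta_p(t)\ge n^{b\varepsilon-o(1)}$ for $t\le((1-1/p)/\beta-\varepsilon)\log n$. This proves (1) and completes the proof of Theorem 3. ■

### C.3 The two models

The graph $\mathrm{RDG}(s)$ is the all-blue port model with $d_x=s$, conditioned on having no parallel edges. That event has limiting probability $e^{-(s-1)^2/2}$ [17]. Here $\beta=\log s$ and $g(r)=(1-1/r)\log s$. So $\theta_p=c_p=1/\log s$, which is case 2.

Given its out-degrees, $\mathrm{RMG}^\pm(s)$ is the port model with both colors. Its blue out-degrees are multinomial, so (3) holds in probability. Since $\beta\ge\log s$, Theorem 3 gives case 3.

It remains to evaluate $\theta_2$ in case 3. Jensen's inequality gives $\psi(2)\le\log(2s)\le2\log s$. As $D\ge s$, for $r\ge2$ we have
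$$\psi(r)\ge\psi(2)+(r-2)\log s\ge r\psi(2)/2.$$
So $\kappa_2(r)=\psi(2)/2$ for $r\ge2$, and the infimum over this range is $1/\psi(2)$. For $r<2$ the ratio defining $c_2$ is $(1+r/2)/\psi(r)\ge1/\psi(2)$. Finally $1/(2\beta)\le1/\psi(2)$, and therefore $\theta_2=1/\psi(2)$. ■

## Appendix D Proof of Theorems 1 and 2 for random in-regular graphs

By Grusho's theorem, transposed, whp $\tilde G$ has $\tilde n=(\lambda+o(1))n>n/2$ vertices and no edge enters it from outside. Condition on this and on its vertex set. The choices of its $s\tilde n$ sockets then form a uniform surjection onto that set, conditioned on giving a strongly connected graph. Since $\log\tilde n=\log n+O(1)$, we rename $\tilde n$ as $n$.

First consider a uniform surjection without the last conditioning. Its out-degrees are independent copies of $D$ conditioned to sum to $sn$. As $\mathbf ED=s$, the local limit theorem shows that this sum has probability $\Theta(n^{-1/2})$. Chebyshev's inequality and the Poisson tail bound then give (3) in probability. Given the degrees, the graph is the all-blue port model.

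**Lemma 11** *For $0<b<\sup g$, let $\Sigma(b)=\sum_{\ell\ge1}\frac1\ell\mathbf E[\Pi_\ell;\Pi_\ell<e^{b\ell}]$. In this port model,*
$$\Pr[\beta\ge b]\to e^{-\Sigma(b)},\qquad\Pr[\beta>0]\to1-\nu=\lim_{b\downarrow0}e^{-\Sigma(b)}.$$

**Proof** Choose $r$ and $\kappa$ with $b<\kappa<g(r)$. Call a cycle of length $\ell$ *bad* if the product of its out-degrees is below $e^{b\ell}$. Then $\beta\ge b$ exactly when no cycle is bad.

A bad cycle longer than $T$ contains a path of length $T$ and weight at least $e^{-bT}$. For large $C_0$ this contradicts (10), whose proof used only $\kappa<g(r)$. For $\ell\le T$, the expected number of bad cycles of length $\ell$ is at most $2(m(r)e^{rb})^\ell$, which decays geometrically. The terms of $\Sigma(b)$ are likewise at most $e^{(rb-\psi(r))\ell}$. So it suffices to count bad cycles of length at most a fixed $\ell_1$ and then let $\ell_1\to\infty$.

By Fact 1 and (3), the expected count tends to the sum of the first $\ell_1$ terms of $\Sigma(b)$. In its $j$th factorial moment, vertex-disjoint tuples contribute the $j$th power of this sum, up to $o(1)$. The union of any other tuple has more arcs than vertices, so those tuples contribute $\tilde O(1/n)$. The count is therefore asymptotically Poisson, which gives the first limit.

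The same argument applies to cycles whose out-degrees all equal $1$. Since $\Pr[D=1]=\nu$, it gives $\Pr[\beta>0]\to\exp(-\sum_\ell\nu^\ell/\ell)=1-\nu$. The last equality in the lemma follows by dominated convergence. ■

Strong connectivity implies $\beta>0$, because a cycle of out-degree-one vertices would be a closed proper subset. Conversely, for each $b>0$, Theorem 3 shows that $\beta\ge b$ implies strong connectivity outside an event of probability $o(1)$. By Lemma 11, the probability of strong connectivity tends to $1-\nu>0$. (This constant is familiar from the structure and enumeration of automata; see [9].)

We may therefore condition on strong connectivity. Theorem 3 remains valid for $\tilde G$, and
$$\Pr[\beta\ge b]\longrightarrow\frac{e^{-\Sigma(b)}}{1-\nu}=\exp\Big(-\sum_{\ell\ge1}\frac1\ell\mathbf E[\Pi_\ell;\ 1<\Pi_\ell<e^{b\ell}]\Big).\tag{17}$$
The right side tends to $1$ as $b\downarrow0$. Choosing $b$ so that it exceeds $1-\varepsilon$ proves case 4 of Theorem 1.

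For Theorem 2, let $x>c_p$ and $b=(1-1/p)/x$. Since $c_p\ge(1-1/p)/\sup g$, we have $b<\sup g$. The events $\{\theta_p\le x\}$ and $\{\beta\ge b\}$ coincide, so (17) is the stated limit. It is less than $1$ because $\Pr[\Pi_\ell=2]>0$ and $2<e^{b\ell}$ for large $\ell$. ■
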